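\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\one}{\underline{1}}
\newcommand{\Vh}{\widehat{V}}

\title{On the Stability Region of Multi-Queue Multi-Server Queueing Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Halabian, Lambadaris and Lung that describes the stability region of a multi-queue multi-server (MQMS) system with bounded integer link capacities by an explicit finite list of linear inequalities. Their analysis of the facets of a polytope is replaced by one elementary lemma, which turns any violated inequality into a violated inequality on the list, one coefficient at a time. We obtain the same list and the same bound on the average queue occupancy. Necessity holds for every channel process with a stationary distribution. For sufficiency, we make explicit two assumptions without which the statement is false: the inequalities are strict uniformly in time, and the current queue lengths do not bias the next channel state or the next mean arrivals.
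\end{abstract}

\section{Introduction}
The \textit{stability region} of a queueing network records which traffic loads can be carried with bounded average backlog. It is the feasible set in flow control and fairness problems, so one would like to have it as a finite list of constraints. We consider this question for Multi-Queue Multi-Server (MQMS) systems, in which $N$ queues share $K$ servers over links of randomly varying capacity, as users share subchannels in an OFDMA network.

Stability regions and the Maximum Weight (MW) policy go back to Tassiulas and Ephremides \cite{TE92}. In \cite{TE93}, they treated one server with ON-OFF links and found one inequality for each subset of the queues. This was extended to several servers in \cite{onoff}. For more general channels, the region is described in \cite{SS,GNT} through the mean service rates of policies that observe only the channel. That description does not list the inequalities.

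For capacities in $\{0,1,\dots,M\}$, an explicit list was given by Halabian, Lambadaris and Lung \cite[Theorems 1 and 2]{HLL}, with proofs in \cite{HLLfull}. Each coefficient in it is a product of $N-1$ capacity values. Their argument forms the polytope of achievable rates, finds its supporting hyperplanes, and shows that normals outside a certain set $V$ cannot define facets. It then discards these normals by the redundancy theorem for polytopes, and proves separately that $V$ has finitely many directions. More recently, Soprano-Loto, Ayesta and Verloop \cite{SAV} studied the single-server case through generalized flows and the theory of cephoids (Minkowski sums of certain simplices). Under a non-degeneracy assumption they obtain a minimal list. Minimality is not part of the theorems of \cite{HLL}, and we do not claim it.

In this paper, we prove both theorems of \cite{HLL} without forming the rate polytope. We use no facets, dimension counts, separation or duality theorems, or randomized comparison policies. The only geometric fact we need is that a continuous piecewise linear function on a closed interval attains its maximum at an endpoint or a corner. Applying it at most $N-1$ times gives both the reduction to $V$ and the product form of the coefficients (Lemma \ref{round}). Each theorem then takes a few lines. The sufficiency theorem is stated with a margin that is uniform in time and with the independence condition (\ref{indep}). Both are left implicit in \cite{HLL}, and we show that neither can be omitted.

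The ingredients have precedents. Scaling a group of coordinates until a new tie appears is a familiar step in market equilibrium algorithms \cite{DPSV}. The closest instance we know is the price rounding procedure of Bei, Garg and Hoefer \cite{BGH}, which connects a graph of price ratios. Moving along a line to an extreme position without lowering an objective is standard in linear programming and in pipage rounding \cite{AS}. The drift computation is the usual one \cite{TE92,GNT}. Our contribution is to show that such a rounding, steered so as to preserve a violated inequality, replaces all the polytope theory in \cite{HLL,HLLfull}.

Section \ref{model} sets up the model, and Section \ref{back} collects the definitions we need. Section \ref{main} contains the proofs, followed by a discussion of the assumptions. Section \ref{conc} concludes.

\section{Model Description}\label{model}
We keep the notation of \cite{HLL}. Vectors are rows, $\one_K$ is the all-ones vector of length $K$, $\circledast$ is the entry-wise product, and $\|\cdot\|$ is the Euclidean norm. We write $\overline{f(t)}=\lim_{t\to\infty}\frac1t\sum_{\tau=1}^t f(\tau)$ when the limit exists.

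Time is slotted, and $N,K,M$ are positive integers. In slot $t$, server $k$ can remove up to $C_{n,k}(t)\in\mathcal M=\{0,1,\dots,M\}$ packets from queue $n$. The channel matrix $C(t)$ takes the values $C_s$, $s\in\mathcal S$, with probabilities $\pi_s$ that do not depend on $t$. Queue $n$ receives $A_n(t)\ge0$ packets at the end of the slot, where $E[A_n^2(t)]\le A_{max}^2<\infty$.

A policy selects in each slot a matrix $I(t)$ from the set $\mathcal I$ of $N\times K$ zero-one matrices with a single $1$ in every column. (Allowing idle servers changes nothing below.) The offered service vector $\mu(t)$ and the queue length vector $X(t)$ satisfy
\begin{align}
\mu(t)\T&=(C(t)\circledast I(t))\one_K\T,\notag\\
X(t)&=(X(t-1)-\mu(t))^+ +A(t).\label{evol}
\end{align}
The initial vector $X(0)\ge0$ is fixed. Random initial vectors are covered in Remark \ref{init}.

For sufficiency only, we assume that for all $t$ and $s$
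\begin{equation}\label{indep}
\begin{aligned}
\Pr(C(t)=C_s\mid X(t-1))&=\pi_s,\\
E[A(t)\mid X(t-1)]&=E[A(t)].
\end{aligned}
\end{equation}
This holds, for instance, when the pairs $(A(t),C(t))$ are independent from slot to slot, whatever the dependence within a slot. It is the condition that lets the one-slot drift, which is the tool of \cite[Lemma 1]{HLLfull}, be written in terms of $\pi_s$ and $E[A(t)]$.

\section{Background}\label{back}
\subsection{Strong Stability}
\begin{defin}
The system is \emph{(strongly) stable} \cite{GNT} if
\[
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\sum_{n=1}^N E[X_n(\tau)]<\infty .
\]
\end{defin}

For arrivals with constant mean $\lambda$, the \emph{stability region} is the closure of the set of those $\lambda$ for which some policy is stable.

\subsection{The Inequalities and Their Coefficients}
Let $\alpha\in\mathbb R_+^N$ be a vector of weights. Servers are allocated separately, so the largest weighted service available in channel state $C$ is
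\begin{equation}\label{wdef}
w(\alpha,C):=\max_{I\in\mathcal I}\alpha(C\circledast I)\one_K\T
=\sum_{k=1}^K\max_n\alpha_nC_{n,k}.
\end{equation}
Its mean is
\begin{equation}\label{hdef}
h(\alpha):=\sum_{s\in\mathcal S}\pi_s\,w(\alpha,C_s).
\end{equation}
The inequalities we study have the form $\alpha\lambda\T\le h(\alpha)$. Multiplying $\alpha$ by a positive number does not change them.

\begin{defin}
Two positive entries $\alpha_i,\alpha_j$ are \emph{tied} if $m\alpha_i=m'\alpha_j$ for some $m,m'\in\{1,\dots,M\}$. The set $V$ consists of all $\alpha\in\mathbb R_+^N$ whose positive entries are connected by ties. Equivalently, every division of the positive entries into two non-empty groups is crossed by a tie.
\end{defin}

This is the set $V$ of \cite{HLL}. Let $\mathcal W$ be the set of products of $N-1$ elements of $\mathcal M$, with repetition allowed (so $\mathcal W=\{1\}$ if $N=1$). The finite list of weights is
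\[
\Vh:=\{\alpha\in V\cap\mathcal W^N\mid\alpha\ne0\}.
\]

\section{Necessary and Sufficient Conditions for Stability}\label{main}
\subsection{Necessary Conditions}
We first show that the finite list implies all the other inequalities.

\begin{lem}\label{round}
Let $y\in\mathbb R^N$. If $\alpha y\T\le h(\alpha)$ for all $\alpha\in\Vh$, then the same holds for all $\alpha\in\mathbb R_+^N$.
\end{lem}
\begin{IEEEproof}
Put $f(\alpha)=\alpha y\T-h(\alpha)$, and suppose that $f(\alpha)>0$ for some $\alpha\in\mathbb R_+^N$. We move $\alpha$ into $\Vh$ while keeping $f(\alpha)>0$. Scale $\alpha$ so that its largest entry is $1$, and \emph{mark} one such entry. The marked entries will always be positive and include a largest entry. As long as some unmarked entry is positive, perform the following step.

Write $\alpha=u+v$, where $u$ carries the marked entries and $v$ the others. Consider $f(u+\theta v)$ for
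\[
0\le\theta\le\theta_0:=\max_i u_i\big/\max_j v_j .
\]
This interval contains $\theta=1$, and on it a largest entry remains marked. For each channel state and server, the maximum over $n$ in (\ref{wdef}) has the form $\max\{mu_i,\theta m'v_j\}$, with $i$ marked, $j$ unmarked and $m,m'\in\mathcal M$ all independent of $\theta$. Hence $f(u+\theta v)$ is continuous and piecewise linear, and is maximized at an endpoint or a corner. Replace $\alpha$ by $u+\theta v$ for such a maximizer $\theta$. This does not decrease $f$.

If $\theta=0$, stop. Otherwise
\begin{equation}\label{tie}
mu_i=\theta m'v_j
\end{equation}
for some marked $i$, unmarked $j$ and $m,m'\in\{1,\dots,M\}$; at the endpoint $\theta_0$ this holds with $m=m'=1$. Multiply $\alpha$ by $m'$ and mark entry $j$. The old marked entries gain the factor $m'$. The new one equals $mu_i$ and is tied to entry $i$.

By induction, after $r$ such markings the $r+1$ marked entries are connected by ties, and each is a product of $r$ numbers from $\{1,\dots,M\}$. The process ends with $r\le N-1$ and all unmarked entries zero. Padding the products with factors $1$ shows that $\alpha\in\Vh$. Since $f(\alpha)>0$, this contradicts the hypothesis.
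\end{IEEEproof}

\begin{exam}
Take one server and two queues with constant capacities $2$ and $3$. Let $y=(1,2)$ and $\alpha=(1,0.9)$, so that $f(\alpha)=0.1$. With the first entry marked, the second ranges over $z\in[0,1]$, and $f=1+2z-\max\{2,3z\}$ peaks at $z=2/3$. Multiplying by $3$ gives $(3,2)\in\Vh$. Indeed, $y$ violates $3y_1+2y_2\le6$.
\end{exam}

\begin{rem}
In \cite{HLL}, $\Vh$ denotes a subset of $\mathcal W^N$ that represents every non-zero vector of $V$ up to a positive factor. Our $\Vh$ is such a set. For $\alpha\in V$, a tie (\ref{tie}) with $\theta=1$ is available at every step, and with that choice the marking process only rescales $\alpha$. Any other such set contains a positive multiple of each of our vectors, so the results below hold for it too (with the zero vector excluded).
\end{rem}

\begin{theor}\label{nec}
If the system is stable under some policy and $\overline{E[A(t)]}$ exists, then
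\begin{equation}\label{neccond}
\alpha\,\overline{E[A(t)]}\T\le h(\alpha)
\end{equation}
for all $\alpha\in\mathbb R_+^N$, and in particular for all $\alpha\in\Vh$.
\end{theor}
\begin{IEEEproof}
By (\ref{evol}), $X(t)\ge\sum_{\tau=1}^t(A(\tau)-\mu(\tau))$ entry-wise. Also $\alpha\mu(\tau)\T\le w(\alpha,C(\tau))$, and the latter has mean $h(\alpha)$. Therefore
\[
\liminf_{t\to\infty}\frac1tE[\alpha X(t)\T]\ge\alpha\,\overline{E[A(t)]}\T-h(\alpha).
\]
If the right side were positive, $E[\alpha X(t)\T]$ would tend to infinity, and so would its time averages. This contradicts stability.
\end{IEEEproof}

\subsection{Sufficient Conditions}
The MW policy gives each server $k$ to a queue that maximizes $X_n(t-1)C_{n,k}(t)$. Under MW, therefore,
\begin{equation}\label{mw}
X(t-1)\mu(t)\T=w(X(t-1),C(t)).
\end{equation}

\begin{theor}\label{suf}
Suppose that the system runs under MW, that (\ref{indep}) holds, and that
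\begin{equation}\label{sufcond}
\sup_t\alpha E[A(t)]\T<h(\alpha)\qquad\text{for all }\alpha\in\Vh .
\end{equation}
Then the system is stable, and
\begin{equation}\label{bound}
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\sum_{n=1}^NE[X_n(\tau)]
\le\frac{NA_{max}^2+(MK)^2}{2\delta},
\end{equation}
where
\begin{equation}\label{delta}
\delta:=\min_{\alpha\in\Vh}\frac{h(\alpha)-\sup_t\alpha E[A(t)]\T}{\alpha\one_N\T}>0 .
\end{equation}
\end{theor}
\begin{IEEEproof}
Since $\Vh$ is finite, $\delta$ is positive. Lemma \ref{round} applies to $y=E[A(t)]+\delta\one_N$ and gives
\begin{equation}\label{slack}
xE[A(t)]\T-h(x)\le-\delta\sum_nx_n\qquad\text{for all }x\in\mathbb R_+^N .
\end{equation}

For numbers $x,\mu,a\ge0$ we have
\[
((x-\mu)^++a)^2\le x^2+a^2+\mu^2+2x(a-\mu).
\]
Apply this to each queue, and use $\sum_n\mu_n^2(t)\le(\sum_n\mu_n(t))^2\le(MK)^2$. With $B=NA_{max}^2+(MK)^2$, we get
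\begin{multline}\label{drift}
E\|X(t)\|^2-E\|X(t-1)\|^2\\
\le B+2E\big[X(t-1)(A(t)-\mu(t))\T\big].
\end{multline}
All terms are finite because $X(t)\le X(0)+\sum_{\tau\le t}A(\tau)$.

By (\ref{indep}) and (\ref{mw}), the conditional mean of the bracket given $X(t-1)=x$ is the left side of (\ref{slack}). So the right side of (\ref{drift}) is at most $B-2\delta\sum_nE[X_n(t-1)]$. Summing over the first $t$ slots yields
\begin{equation}\label{sum}
2\delta\sum_{\tau=0}^{t-1}\sum_nE[X_n(\tau)]\le tB+\|X(0)\|^2 .
\end{equation}
Divide by $2\delta t$ and let $t\to\infty$.
\end{IEEEproof}

In \cite{HLL}, the bound is stated with the largest $\delta'>0$ such that $E[A(t)]+\delta'\one_N\in\mathcal P$ for all $t$. Here $\mathcal P$ is the convex hull of the mean service vectors of the policies that depend only on the current channel state. By (\ref{wdef}) and (\ref{hdef}), every $R\in\mathcal P$ satisfies $\alpha R\T\le h(\alpha)$. Hence the existence of $\delta'$ implies (\ref{sufcond}) and $\delta\ge\delta'$, and (\ref{bound}) implies the bound of \cite{HLL}.

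\begin{cor}\label{region}
For arrivals with constant mean, with (\ref{indep}) holding under MW, the stability region is the polytope
\[
\Lambda=\{\lambda\in\mathbb R_+^N\mid\alpha\lambda\T\le h(\alpha)\text{ for all }\alpha\in\Vh\}.
\]
\end{cor}
\begin{IEEEproof}
The set $\Lambda$ is closed, and it is bounded because $\Vh$ contains the unit vectors $e_n$. It contains the stability region by Theorem \ref{nec}. Conversely, let $\lambda\in\Lambda$. A queue with $h(e_n)=0$ has $\lambda_n=0$, so it has neither service nor arrivals and can be deleted. After that, $h(\alpha)\ge\max_n\alpha_nh(e_n)>0$ for $\alpha\neq0$. Thus $\rho\lambda$ satisfies (\ref{sufcond}) for $0\le\rho<1$. Apply Theorem \ref{suf} and let $\rho\to1$.
\end{IEEEproof}

For ON-OFF channels ($M=1$), $\Vh$ consists of the indicator vectors of the non-empty sets $Q$ of queues. If the links are independent and ON with probabilities $p_{n,k}$, the inequalities become those of \cite{onoff}:
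\[
\sum_{n\in Q}\lambda_n\le K-\sum_{k=1}^K\prod_{n\in Q}(1-p_{n,k}).
\]

\subsection{Fluid Model with Continuous Channel Distributions}
Now let the capacities be non-negative real random variables with finite second moments and a joint law that does not depend on $t$. Put $h(\alpha)=E[w(\alpha,C(t))]$, and read the first line of (\ref{indep}) as independence of $C(t)$ and $X(t-1)$. Then Corollary \ref{region} holds with $\mathbb R_+^N$ in place of $\Vh$, as stated in \cite{HLL}, although the region need not be a polytope.

The proof of Theorem \ref{nec} is unchanged. For the converse, delete queues as before, so that $h(x)\ge c\sum_nx_n$ with $c=\min_nh(e_n)/N>0$. If $\lambda$ satisfies all the inequalities and $0\le\rho<1$, then the arrival rate $\rho\lambda$ satisfies (\ref{slack}) with $\delta=(1-\rho)c$. The rest of the proof of Theorem \ref{suf} applies with $E[(\sum_{n,k}C_{n,k}(t))^2]$ in place of $(MK)^2$.

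\subsection{The Assumptions of the Sufficiency Theorem}
The proofs above do not rely on this subsection. The statement in \cite{HLL} does not mention (\ref{indep}). It also asks only for strict inequalities at each $t$, although its definition of $\delta'$ presupposes a uniform margin. The next two examples show that neither assumption can be omitted. In both, $N=K=M=A_{max}=1$, $X(0)=0$, and the channel is ON with probability $1/2$ and independent of the arrivals.

\begin{exam}
Let the arrivals be i.i.d.\ Bernoulli with mean $1/4$. Let the channel be a stationary Markov chain that changes state with probability $p$ in each slot. Then (\ref{sufcond}) holds, and the right side of (\ref{bound}) equals $4$. A packet arriving in slot $t-j$ is still present at time $t$ if the channel is OFF in slots $t-j,\dots,t$. Hence
\[
E[X(t)]\ge\frac18\sum_{j=0}^{t-1}(1-p)^j .
\]
So (\ref{bound}) fails for $p<1/32$, and the system is unstable for $p=0$.
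\end{exam}

\begin{exam}
Let the channel be i.i.d., and let the arrivals be independent Bernoulli variables with means $1/2-2^{-t}$. Then (\ref{indep}) holds, and $E[A(t)]<h(1)$ for every $t$. The sum $S_t=\sum_{\tau=1}^t(A(\tau)-C(\tau))$ has bounded mean and variance asymptotic to $t/2$. By the central limit theorem, $E[X(t)]\ge E[S_t^+]\to\infty$.
\end{exam}

Stability itself does survive when the inputs have fading memory, by the usual device of looking back several slots (cf.\ \cite{GNT}).

\begin{rem}
Keep (\ref{sufcond}), and replace (\ref{indep}) by the assumption that, for some $T\ge1$, all $t\ge T$ and all $n$,
\begin{align*}
\sum_s\big|\Pr(C(t)=C_s\mid X(t-T))-\pi_s\big|&\le\frac{\delta}{4MK},\\
\big|E[A_n(t)\mid X(t-T)]-E[A_n(t)]\big|&\le\frac\delta4 .
\end{align*}
This covers inputs that are functions of a stationary, irreducible, aperiodic finite Markov chain. Put $D_t(x)=xA(t)\T-w(x,C(t))$, so that the bracket in (\ref{drift}) is $D_t(X(t-1))$. We have
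\begin{align*}
|D_t(x)-D_t(x')|&\le\sum_n(A_n(t)+MK)|x_n-x_n'|,\\
|X_n(\tau)-X_n(\tau-1)|&\le A_n(\tau)+MK .
\end{align*}
By the Cauchy--Schwarz inequality, replacing $X(t-1)$ by $X(t-T)$ changes the mean of $D_t$ by at most $N(T-1)(A_{max}+MK)^2$. Since $0\le w(x,C)\le MK\sum_nx_n$, the assumption and (\ref{slack}) give
\[
E[D_t(X(t-T))]\le-\frac\delta2\sum_nE[X_n(t-T)].
\]
Summing (\ref{drift}) from slot $T$ onwards shows that MW is stable.
\end{rem}

\begin{rem}\label{init}
Theorem \ref{suf} also holds for a random $X(0)$ with finite mean, provided that $X(0)$ is independent of the inputs and (\ref{indep}) holds given $X(0)$. Condition on $X(0)$ and put $\sigma=\sum_nX_n(0)$. By (\ref{sum}), and by counting arrivals, the average occupancy over the first $t$ slots exceeds $B/(2\delta)$ by at most
\[
\min\{\sigma^2/(2\delta t),\ \sigma+NA_{max}t\}.
\]
This tends to $0$. It is also at most a constant times $\sigma$, by the first term if $t\ge\sigma$ and by the second otherwise. Dominated convergence gives (\ref{bound}). The proof of Theorem \ref{nec} needs no change.
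\end{rem}

\section{Conclusions}\label{conc}
We gave an elementary proof of the finite description of the MQMS stability region in \cite{HLL} and of the accompanying occupancy bound, with sufficiency under (\ref{indep}) and (\ref{sufcond}). Necessity compares weighted arrivals with the best weighted service. Sufficiency uses the same comparison with the queue lengths as weights. Lemma \ref{round} passes from the finite list to arbitrary weights, and it also explains the form of the coefficients: each of its at most $N-1$ steps contributes one capacity value as a factor.

\begin{thebibliography}{11}
\bibitem{TE92} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, 1992.

\bibitem{TE93} L. Tassiulas and A. Ephremides, ``Dynamic server allocation to parallel queues with randomly varying connectivity,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~2, 1993.

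\bibitem{onoff} H. Halabian, I. Lambadaris, and C.-H. Lung, ``Network capacity region of multi-queue multi-server queueing system with time varying connectivities,'' arXiv:1001.2274, 2010.

\bibitem{SS} S. Shakkottai and A. L. Stolyar, ``Scheduling for multiple flows sharing a time-varying channel: The exponential rule,'' \emph{Amer. Math. Soc. Transl. Ser. 2}, vol.~207, 2002.

\bibitem{GNT} L. Georgiadis, M. J. Neely, and L. Tassiulas, ``Resource allocation and cross-layer control in wireless networks,'' \emph{Found. Trends Netw.}, vol.~1, no.~1, 2006.

\bibitem{HLL} H. Halabian, I. Lambadaris, and C.-H. Lung, ``On the stability region of multi-queue multi-server queueing systems with stationary channel distribution,'' arXiv:1112.1181, 2011.

\bibitem{HLLfull} H. Halabian, I. Lambadaris, and C.-H. Lung, ``Explicit characterization of stability region for stationary multi-queue multi-server systems,'' arXiv:1112.0348, 2011; journal version in \emph{IEEE Trans. Autom. Control}, 2014. Numbering refers to the arXiv version.

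\bibitem{SAV} N. Soprano-Loto, U. Ayesta, and I. M. Verloop, ``On the stability of scheduling under a randomly varying channel: Insights from generalised network flows and cephoids,'' arXiv:2612.22505, 2026.

\bibitem{DPSV} N. R. Devanur, C. H. Papadimitriou, A. Saberi, and V. V. Vazirani, ``Market equilibrium via a primal-dual algorithm for a convex program,'' \emph{J. ACM}, vol.~55, no.~5, 2008.

\bibitem{BGH} X. Bei, J. Garg, and M. Hoefer, ``Ascending-price algorithms for unknown markets,'' arXiv:1507.04925, 2015.

\bibitem{AS} A. A. Ageev and M. I. Sviridenko, ``Pipage rounding: A new method of constructing algorithms with proven performance guarantee,'' \emph{J. Comb. Optim.}, vol.~8, 2004.
\end{thebibliography}
\end{document}
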